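\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{A Littlewood-Offord problem with unequal bounds:\\ exact cases of a conjecture of Ju\v{s}kevi\v{c}ius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y_1,\dots,Y_\ell$ be independent integer random variables such that no value of $Y_i$ has probability larger than $\lambda_i$. Ju\v{s}kevi\v{c}ius conjectured that $\mathbb{P}[Y_1+\dots+Y_\ell=x]$ is maximized by variables that are uniform on an interval, apart from one lighter endpoint. Kurauskas has proved this asymptotically, as the variance grows.

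We prove the exact inequality, with no assumption on the variance, in three situations: when all the $\lambda_i$ are at least $1/4$, when they take at most two values, and when $\ell\leq 4$. In each of them, one may add any number of further summands whose bounds are at least $1/2$ or are reciprocals of integers. The conjecture for unrestricted $\lambda_i$ remains open.

The proof extends the product theorem of Harper and of Hsieh and Kleitman to a family of weighted chains that are not log-concave. Under the same hypotheses, it determines the heaviest antichain in the corresponding product spaces, and gives the sharp inequality in $\mathbb{Z}_p$ for explicitly large $p$.
\end{abstract}

\section{Introduction}
The Littlewood-Offord problem \cite{LO} asks how likely a sum of independent random variables can be to take a single value. Erd\H{o}s \cite{E} solved it for variables that are uniform on two points, by observing that the outcomes with a given sum form an antichain. Leader and Radcliffe \cite{LR} studied the version in which the only information on each summand is a bound on its concentration. The same version was considered in $\mathbb{Z}_p$ by Costa \cite{C}, who applied it to sequenceability problems. In that group, the uniform case had been treated by Lev \cite{L}, and related estimates are central to the work of Pham and Sauermann \cite{PS} on Graham's rearrangement conjecture.

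Here we look for the exact answer when each summand has its own bound. Given $\lambda_1,\dots,\lambda_\ell\in(0,1]$, write
$$\frac1{\lambda_i}=k_i+\theta_i,\qquad k_i\in\mathbb{N},\quad 0\leq\theta_i<1.$$
Let $Z_1,\dots,Z_\ell$ be independent, where $Z_i$ takes each of the values $0,\dots,k_i-1$ with probability $\lambda_i$ and the value $k_i$ with probability $\theta_i\lambda_i$. Ju\v{s}kevi\v{c}ius (see \cite{J,K}) conjectured that any independent integer variables with $\max_x\mathbb{P}[Y_i=x]\leq\lambda_i$ satisfy
\begin{equation}\label{conj}
\max_{x}\mathbb{P}[Y_1+\dots+Y_\ell=x]\leq\max_{\epsilon_i=\pm1}\ \max_{x\in\mathbb{Z}}\mathbb{P}[\epsilon_1Z_1+\dots+\epsilon_\ell Z_\ell=x].
\end{equation}
When all the $\theta_i$ vanish, this is the classical uniform case (see \cite{LR,L}). Equal bounds with $\ell$ even are covered by Ju\v{s}kevi\v{c}ius and Kurauskas \cite{JK}. When all the $\lambda_i$ are at least $1/2$, the inequality follows from the product theorem for log-concave posets of Harper \cite{H} and of Hsieh and Kleitman \cite{HK}; see Madiman, Wang and Woo \cite{MWW} for this use of Sperner theory. Already for two-point variables the best signs are delicate, as shown by Singhal \cite{S}. For general bounds, Kurauskas \cite{K} proved \eqref{conj} up to a factor $1+\delta$, provided that the variance of $\sum Z_i$ is large enough in terms of $\delta$.

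Call an index $i$ \emph{exceptional} if $k_i\geq2$ and $\theta_i>0$, that is, if $\lambda_i<1/2$ and $1/\lambda_i$ is not an integer. For such an index, the light atom of an extremal variable may lie between two heavy ones. Log-concavity is then lost, and the product theorem does not apply. Our main result allows any number of exceptional indices, under the following restriction.

\begin{defn}\label{tame}
A (possibly empty) set $I$ of exceptional indices is \emph{tame} if it satisfies one of these conditions:
\begin{itemize}
\item[(a)] $|I|\leq2$;
\item[(b)] $k_i=2$ for all $i\in I$, or $k_i=3$ for all $i\in I$;
\item[(c)] $k_i=k_j$ and $\theta_j^2\leq\theta_i$ for all $i,j\in I$.
\end{itemize}
\end{defn}

\begin{thm}\label{main}
Assume that the exceptional indices can be partitioned into two tame sets. Then \eqref{conj} holds for all independent discrete variables $Y_1,\dots,Y_\ell$ with values in a torsion-free abelian group and such that $\max_x\mathbb{P}[Y_i=x]\leq\lambda_i$.
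\end{thm}

The bound is attained by $Y_i=\epsilon_iZ_i$ for suitable signs. Conditions (b), (c) and (a) give, respectively, the three parts of the next statement.

\begin{cor}\label{cases}
Inequality \eqref{conj} holds in each of the following cases:
\begin{itemize}
\item[(1)] $\lambda_i\geq1/4$ for every exceptional index;
\item[(2)] $\lambda_i$ takes at most two values on the exceptional indices;
\item[(3)] there are at most four exceptional indices.
\end{itemize}
\end{cor}

We do not prove the conjecture for all choices of the $\lambda_i$. Remark \ref{limit} shows the step at which our argument needs a restriction.

The idea is to avoid choosing the signs $\epsilon_i$. We cover the product space by chains along which the signs change one at a time, and each change is paid for by an element of small weight. A variable whose light atom lies in the middle is the simplest such chain.

In Section 2 we define these \emph{switching chains}. In Section 3 we cover the product of two of them by lattice paths. When no sign changes, this is the monotone coupling that underlies the product theorem of \cite{H,HK} and Efron's theorem \cite{Ef}. The construction can be iterated as soon as a local inequality holds, and Section 4 is devoted to that inequality. In Section 5 we obtain a Sperner theorem, which Section 6 applies to sums in torsion-free groups and in $\mathbb{Z}_p$.

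\section{Switching chains}
We identify a sequence $A:\mathbb{Z}\to\mathbb{R}$ with the series $\sum_sA(s)z^s$. Thus $AB$ is the convolution of $A$ and $B$, and $zA$ is the shift of $A$ to the right. Log-concave sequences are always nonnegative, nonzero, summable and supported on an interval. For nonnegative sequences we write $A\preceq B$ if $A(s)B(s')\geq A(s')B(s)$ whenever $s<s'$. We will use three standard facts (see \cite{Ka}):
\begin{itemize}
\item a convolution of log-concave sequences is log-concave;
\item if $A$ is log-concave, then $A\preceq zA$;
\item if $A\preceq B$ and $H$ is log-concave, then $HA\preceq HB$.
\end{itemize}

Set $U_k=1+z+\dots+z^{k-1}$ and, for $\sigma\in\{0,1\}$,
\begin{equation}\label{f}
f_i^\sigma=\theta_iU_{k_i+1}+(1-\theta_i)z^\sigma U_{k_i}.
\end{equation}
So $f_i^0=(1,\dots,1,\theta_i)$ and $f_i^1=(\theta_i,1,\dots,1)$ are the laws of $Z_i$ and of $k_i-Z_i$, divided by $\lambda_i$. They are log-concave, and
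\begin{equation}\label{order}
U_{k_i}\preceq f_i^0,\qquad f_i^1\preceq zU_{k_i}.
\end{equation}

A \emph{system} is a pair $(H,I)$, where $H$ is a log-concave polynomial with $H(0)>0$ and $I$ is a set of exceptional indices. For $B\subseteq I$ we set
$$G_B=H\prod_{i\in I\setminus B}f_i^0\prod_{i\in B}f_i^1,\qquad C_B(q)=\sum_{s<q}G_B(s).$$
All the $G_B$ are log-concave and have the same support $\{0,\dots,n\}$. We denote by $V(H,I)$ the maximum of $G_B(s)$ over all $B$ and $s$. If $I\cap I'=\emptyset$, the \emph{product} of $(H,I)$ and $(H',I')$ is the system $(HH',I\cup I')$.

\begin{defn}
Let $B_0\subseteq B_1\subseteq\dots\subseteq B_{n+1}\subseteq I$ satisfy $|B_{x+1}\setminus B_x|\leq1$ for all $x$. The corresponding \emph{switching chain} of $(H,I)$ is the chain $0<1<\dots<n$ with the weights
$$g(x)=C_{B_{x+1}}(x+1)-C_{B_x}(x).$$
If $B_{x+1}\setminus B_x=\{i\}$, we say that $i$ \emph{switches} at $x$.
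\end{defn}

The basic example is the chain $M_{i,m}$ on $\{0,\dots,k_i\}$ in which $m$ has weight $\theta_i$ and the other elements have weight $1$. It is the switching chain of $(1,\{i\})$ in which $i$ switches at $m$.

To each switching chain we attach some sequences. First, we set $A_x=G_{B_x}$. If $i$ switches at $x$, we can write $A_x=Kf_i^0$ and $A_{x+1}=Kf_i^1$ with $K$ log-concave, and we set
$$A_{x+1/2}=KU_{k_i},\qquad \eta_x=(1-\theta_i)A_{x+1/2}.$$
If nothing switches at $x$, we set $A_{x+1/2}=A_x$ and $\eta_x=0$. In both cases let $\gamma_x=A_x-\eta_x$. By \eqref{f} and \eqref{order}, we have
\begin{equation}\label{split}
A_x=\gamma_x+\eta_x,\qquad A_{x+1}=\gamma_x+z\eta_x,\qquad g(x)=\gamma_x(x)\geq0,
\end{equation}
\begin{equation}\label{interlace}
A_{x+1/2}\preceq A_x,\qquad A_{x+1}\preceq zA_{x+1/2}.
\end{equation}

A product of weighted chains is ordered coordinatewise, and its weight function $w$ is the product of the weights. The rank of a point is the sum of its coordinates.

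\begin{defn}
A product $\Pi$ of weighted chains \emph{decomposes over} $(H,I)$ if there are a random maximal chain $\pi_0<\dots<\pi_n$ of $\Pi$ and a random switching chain $g$ of $(H,I)$, on the same probability space, such that every $\pi\in\Pi$ of rank $q$ satisfies
$$w(\pi)=\mathbb{E}\left(g(q)\,\mathbf{1}_{\{\pi_q=\pi\}}\right).$$
\end{defn}

\section{The product of two switching chains}
In this section $g$ is a switching chain of $(H,I)$ on $\{0,\dots,n\}$ and $g'$ is a switching chain of $(H',I')$ on $\{0,\dots,n'\}$, where $I\cap I'=\emptyset$. The objects attached to $g'$ carry a prime, while $G_B$ and $C_B$ now refer to the product system. We picture the point $(x,y)$ of $g\times g'$ as the unit \emph{cell} whose south-west corner is $(x,y)$.

For sequences $A,A'$ and integers $x,y$ we define
$$\Lambda(A,A';x,y)=\sum_{s<x}A(s)A'(x+y-1-s),\qquad \Phi(A,A';x,y)=\frac{\Lambda(A,A';x,y)}{(AA')(x+y-1)}.$$
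Both quantities are unchanged if we replace $(A,x)$ by $(zA,x+1)$, or $(A',y)$ by $(zA',y+1)$. Moreover, cross-multiplying and comparing term by term, we see that $\Phi$ is nonincreasing in $A$ and nondecreasing in $A'$ with respect to $\preceq$.

To avoid zero denominators, let $e_\varepsilon(s)=\varepsilon^{|s|}$, which is log-concave for $0<\varepsilon<1$. For $\xi\in\{0,\frac12,\dots,n+1\}$ and $\zeta\in\{0,\frac12,\dots,n'+1\}$ we set
\begin{equation}\label{phi}
\varphi(\xi,\zeta)=\lim_{\varepsilon\to0}\Phi(e_\varepsilon A_\xi,A'_\zeta;\lfloor\xi\rfloor,\lfloor\zeta\rfloor)\in[0,1],
\end{equation}
where $\varepsilon$ runs over a sequence along which these finitely many limits exist. Then
\begin{equation}\label{phiL}
\varphi(\xi,\zeta)\cdot(A_\xi A'_\zeta)(\lfloor\xi\rfloor+\lfloor\zeta\rfloor-1)=\Lambda(A_\xi,A'_\zeta;\lfloor\xi\rfloor,\lfloor\zeta\rfloor).
\end{equation}
By \eqref{interlace}, $\varphi$ is nondecreasing in $\xi$ and nonincreasing in $\zeta$. At the integer points other than $(0,0)$ and $(n+1,n'+1)$, the convolution in \eqref{phiL} is positive. At those points, therefore, $\varphi=0$ on the western and northern sides of the grid, and $\varphi=1$ on the southern and eastern sides.

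When a cell $(x,y)$ is fixed, we use the abbreviations
$$\varphi_{NW}=\varphi(x,y+1),\qquad \varphi_0=\varphi(x+\tfrac12,y+\tfrac12),\qquad \varphi_{SE}=\varphi(x+1,y),$$
$$\varphi_N=\varphi(x+\tfrac12,y+1),\quad \varphi_W=\varphi(x,y+\tfrac12),\quad \varphi_S=\varphi(x+\tfrac12,y),\quad \varphi_E=\varphi(x+1,y+\tfrac12).$$
Monotonicity gives
\begin{equation}\label{nine}
\varphi_{NW}\ \leq\ \varphi_N,\varphi_W\ \leq\ \varphi_0\ \leq\ \varphi_S,\varphi_E\ \leq\ \varphi_{SE}.
\end{equation}

Let $t\in(0,1)$ be different from all the values of $\varphi$. The \emph{path} $t$ starts at the cell $(0,0)$. From $(x,y)\neq(n,n')$ it moves north if $t<\varphi(x+1,y+1)$, and east otherwise. The boundary values keep it inside the grid, so it is a maximal chain of $g\times g'$. By induction, $\varphi_{NW}<t<\varphi_{SE}$ at each cell that it visits. These intervals are disjoint for distinct cells of the same rank. Hence the path $t$ visits a cell if and only if $\varphi_{NW}<t<\varphi_{SE}$.

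At each visited cell we define two subsets of $I\cup I'$:
\begin{itemize}
\item the \emph{entry set} $B^{\rm in}$ is $B_x\cup B'_y$, together with $B_{x+1}$ if $t>\varphi_S$ and with $B'_{y+1}$ if $t<\varphi_W$;
\item the \emph{exit set} $B^{\rm out}$ is $B_x\cup B'_y$, together with $B_{x+1}$ if $t>\varphi_N$ and with $B'_{y+1}$ if $t<\varphi_E$.
\end{itemize}
By \eqref{nine}, $B^{\rm in}\subseteq B^{\rm out}$. Also, the exit set at a cell is the entry set at the next one. Indeed, if the path moves north, then $\varphi(x,y+\frac32)<t<\varphi_E$. So both sets equal $B_{x+1}\cup B'_{y+1}$ when $t>\varphi_N$, and $B_x\cup B'_{y+1}$ otherwise. If it moves east, then $\varphi_N<t<\varphi(x+\frac32,y)$. So both sets equal $B_{x+1}\cup B'_{y+1}$ when $t<\varphi_E$, and $B_{x+1}\cup B'_y$ otherwise.

Finally, with $q=x+y$, the path $t$ gives the cell the weight
$$w_t(x,y)=C_{B^{\rm out}}(q+1)-C_{B^{\rm in}}(q).$$
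This number may be negative. We set $w_t=0$ on the cells that are not visited.

\begin{lem}\label{mass}
Every cell satisfies $\int_0^1w_t(x,y)\,dt=g(x)g'(y)$.
\end{lem}
\proof
Write $\gamma,\eta,\gamma',\eta'$ for $\gamma_x,\eta_x,\gamma'_y,\eta'_y$. For $\sigma,\sigma'\in\{0,1\}$, we say that the set $B_{x+\sigma}\cup B'_{y+\sigma'}$ has \emph{type} $\sigma\sigma'$, and we index $G$ and $C$ by types. Thus $G_{\sigma\sigma'}=(\gamma+z^\sigma\eta)(\gamma'+z^{\sigma'}\eta')$. As $t$ grows from $\varphi_{NW}$ to $\varphi_{SE}$,
\begin{equation}\label{types}
\begin{array}{l}
\mbox{the entry type is }01,\ 00,\ 10,\mbox{ and it changes at }\varphi_W\mbox{ and }\varphi_S;\\
\mbox{the exit type is }01,\ 11,\ 10,\mbox{ and it changes at }\varphi_N\mbox{ and }\varphi_E.
\end{array}
\end{equation}
So the integral equals
\begin{align*}
&\varphi_{SE}G_{10}(q)-\varphi_E(C_{10}-C_{11})(q+1)-\varphi_{NW}G_{01}(q)+\varphi_N(C_{01}-C_{11})(q+1)\\
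&\qquad-\varphi_S(C_{00}-C_{10})(q)+\varphi_W(C_{00}-C_{01})(q).
\end{align*}
The four differences telescope to $(A_{x+1}\eta')(q)$, $(\eta A'_{y+1})(q)$, $(\eta A'_y)(q-1)$ and $(A_x\eta')(q-1)$, in this order. Since $\eta$ and $\eta'$ are multiples of $A_{x+1/2}$ and $A'_{y+1/2}$, Equation \eqref{phiL} turns the expression into
\begin{align*}
&\Lambda(A_{x+1},A'_y-\eta';x+1,y)-\Lambda(A_x-\eta,A'_{y+1};x,y+1)\\
&\qquad-\Lambda(\eta,A'_y;x,y)+\Lambda(A_x,\eta';x,y).
\end{align*}
Now we expand by \eqref{split} and use the invariance of $\Lambda$ under shifts. All the terms containing $\eta$ or $\eta'$ cancel, and we are left with
$$\Lambda(\gamma,\gamma';x+1,y)-\Lambda(\gamma,\gamma';x,y+1)=\gamma(x)\gamma'(y)=g(x)g'(y).$$
\endproof

For two chains, this is already enough.

\begin{prop}\label{two}
Every antichain of $g\times g'$ has weight at most $V(HH',I\cup I')$.
\end{prop}
\proof
By \eqref{f}, $C_B(q)$ does not increase when $B$ grows. Since $B^{\rm in}\subseteq B^{\rm out}$, it follows that
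$$w_t(x,y)\leq G_{B^{\rm in}}(x+y)\leq V(HH',I\cup I').$$
Each path meets the antichain at most once, so the thesis follows from Lemma \ref{mass}.
\endproof

To iterate, we need paths that are switching chains themselves. This can fail only at a \emph{double cell}, that is, a cell $(x,y)$ such that some index switches at $x$ in $g$ and some index switches at $y$ in $g'$. There a path may enter with type $00$ and leave with type $11$. We define the \emph{slack} of a double cell as
$$\Sigma=(\varphi_{SE}-\varphi_{NW})-(\varphi_S-\varphi_N)-(\varphi_E-\varphi_W).$$
It is the measure of the paths through the cell, minus that of the paths that switch the first index there, minus that of the paths that switch the second.

\begin{prop}\label{closure}
If every double cell has nonnegative slack, then $g\times g'$ decomposes over $(HH',I\cup I')$.
\end{prop}
\proof
Choose $t$ uniformly at random and fix a double cell. By \eqref{types}, the transition $00\to11$ has probability
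$$\min(\varphi_S,\varphi_E)-\max(\varphi_W,\varphi_N),$$
while the transitions $01\to01$ and $10\to10$ have total probability
$$\min(\varphi_W,\varphi_N)-\varphi_{NW}+\varphi_{SE}-\max(\varphi_S,\varphi_E).$$
The second number exceeds the first by $\Sigma\geq0$. We can therefore match the paths of the first kind with an equal measure of paths of the second kind.

In each matched pair, we exchange the exit sets together with the remaining parts of the two paths. The new transitions are $00\to01$ and $01\to11$, or $00\to10$ and $10\to11$. Each of them adds one index.

This operation preserves the distribution of the entry set and that of the exit set at our cell, and hence its expected weight. It also preserves the distribution of the transitions at every other cell. After treating the double cells one at a time, we obtain a random maximal chain along which the sets grow by at most one index at each step. Its weights form a switching chain, and Lemma \ref{mass} gives the required expectation.
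\endproof

\section{An inequality for log-concave sequences}
Now we compute the slack when $g'=M_{j,m}$ and $0<m<k_j$. Set $k=k_j$, $\theta=\theta_j$ and $a=k-m$. For a vector $X=(X_0,\dots,X_{k+1})$, let
$$L=X_1+\dots+X_a,\qquad R=X_{a+1}+\dots+X_k,\qquad N=L+R,$$
$$\alpha(X)=\frac RN\cdot\frac{\theta X_0}{N+\theta X_0},\qquad \beta(X)=\frac LN\cdot\frac{\theta X_{k+1}}{N+\theta X_{k+1}}.$$
Fix a double cell $(x,m)$. We read a sequence $A$ as the vector $X_d=A(x-a-1+d)$. Then
$$\Phi(A,U_k;x,m)=\frac LN,\qquad \Phi(A,f_j^0;x,m)=\frac LN+\alpha(A),\qquad \Phi(A,f_j^1;x,m+1)=\frac LN-\beta(A).$$
Let $i$ switch at $x$, set $\tau=\theta_i$, and write $A_x=Kf_i^0$. Then $A_x=KU_{k_i}+\tau z^{k_i}K$ and $z^{-1}A_{x+1}=KU_{k_i}+\tau z^{-1}K$. Since
$$\Sigma=(\varphi_{SE}-\varphi_E)+(\varphi_W-\varphi_{NW})-(\varphi_S-\varphi_0)-(\varphi_0-\varphi_N),$$
the slack is the limit, for $h=e_\varepsilon K$ and $\varepsilon\to0$, of
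\begin{equation}\label{slack}
\alpha(hU_{k_i}+\tau z^{-1}h)+\beta(hU_{k_i}+\tau z^{k_i}h)-\alpha(hU_{k_i})-\beta(hU_{k_i}).
\end{equation}
The next lemma deals with this expression when $k_i=k$. There $h_d$ stands for $h(x-a+d)$.

\begin{lem}\label{ineq}
Let $(h_d)_{d\in\mathbb{Z}}$ be positive and log-concave, let $1\leq a\leq k-1$, and set
$$X_d=h_{d-k}+\dots+h_{d-1},\qquad v_d=h_d,\qquad u_d=h_{d-k-1}\qquad(0\leq d\leq k+1).$$
Let $0<\tau\leq\theta\leq1$, and assume that $\theta^2\leq\tau$ or that $k\leq3$. Then
$$\alpha(X+\tau v)+\beta(X+\tau u)\geq\alpha(X)+\beta(X).$$
\end{lem}
\proof
We may assume $h_0=1$. Log-concavity gives
\begin{equation}\label{lc}
h_{-c}h_d\leq h_{d-c}\qquad(c,d\geq0).
\end{equation}
Let $L,R,N$ refer to $X$, and set
$$P=X_0=h_{-1}+\dots+h_{-k},\qquad Q=X_{k+1}=h_1+\dots+h_k,$$
$$P'=h_{-1}+\dots+h_{a-k},\qquad Q'=h_1+\dots+h_a,$$
$$\Delta=N-PQ,\qquad E_1=NQ'-LQ,\qquad E_2=NP'-RP.$$
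The ratio $v_d/X_d$ is nonincreasing and equals $1/P$ for $d=0$. The ratio $u_d/X_d$ is nondecreasing and equals $1/Q$ for $d=k+1$. Hence
\begin{equation}\label{basic}
\Delta,E_1,E_2\geq0,\qquad PQ'\leq L,\qquad QP'\leq R.
\end{equation}
Direct substitution gives
$$\alpha(X+\tau v)-\alpha(X)=\frac{\theta\tau T_1}{NN_1},\qquad \beta(X+\tau u)-\beta(X)=\frac{\theta\tau T_2}{NN_2},$$
where $N_1=N+\theta P+\tau Q+\theta\tau$, $N_2=N+\tau P+\theta Q+\theta\tau$, and
$$T_1=\frac{R\Delta}{N+\theta P}-\frac{E_1(P+\tau)}{N+\tau Q},\qquad T_2=\frac{L\Delta}{N+\theta Q}-\frac{E_2(Q+\tau)}{N+\tau P}.$$
So we have to prove that $T_1/N_1+T_2/N_2\geq0$. Replacing $h_d$ by $h_{-d}$ and $a$ by $k-a$ exchanges the two terms; we refer to this as \emph{symmetry}.

Let $T_1^*,T_2^*$ be the values of $T_1,T_2$ for $\theta=\tau=1$. By \eqref{basic}, the subtracted terms increase with $\tau$, so $T_1\geq T_1^*$ and $T_2\geq T_2^*$. We first claim that
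\begin{equation}\label{first}
T_1^*+T_2^*=N\left(1-\frac{Q'(P+1)}{N+Q}-\frac{P'(Q+1)}{N+P}\right)\geq0.
\end{equation}
The identity follows from $Q(P+1)=N+Q-\Delta$ and $P(Q+1)=N+P-\Delta$. For the inequality, set $W_d=h_{d-k}+\dots+h_d$, where $0\leq d\leq k$. By \eqref{lc}, $W_d$ is at least $h_d(P+1)$ and at least $h_{d-k}(Q+1)$. Using \eqref{lc} once more, we obtain
\begin{align*}
N+Q=\sum_{d=1}^kW_d&\geq(P+1)\sum_{d=1}^ah_d+(Q+1)\sum_{d=a+1}^kh_{d-k}\geq Q'(P+1)+h_1P'(Q+1),\\
N+P=\sum_{d=0}^{k-1}W_d&\geq(P+1)\sum_{d=0}^{a-1}h_d+(Q+1)\sum_{d=a}^{k-1}h_{d-k}\geq \frac{Q'(P+1)}{h_1}+P'(Q+1).
\end{align*}
So the two fractions in \eqref{first} add up to at most $1$, which proves the claim.

\medskip
CASE 1: $\theta^2\leq\tau$. If $T_1,T_2\geq0$ we are done, so by symmetry we assume $T_2<0$. By \eqref{first}, we have $|T_2|\leq T_1^*\leq R\Delta/(N+P)$. Therefore
$$T_1\geq T_1^*+\frac{R\Delta}{N+P}\left(\frac{N+P}{N+\theta P}-1\right)\geq|T_2|\,\frac{N+P}{N+\theta P}.$$
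From $\theta^2\leq\tau$ we get $2\theta\leq1+\tau$, and hence $(N+P)(N+\tau P)\geq(N+\theta P)^2$. Since $\tau\leq\theta$, it follows that
$$\frac{N+P}{N+\theta P}\geq\frac{N+\theta P}{N+\tau P}\geq\frac{N_1}{N_2},$$
which settles this case.

\medskip
CASE 2: $k\leq3$. We will prove that
\begin{equation}\label{second}
F:=(N-1)\Delta-E_1(P+1)-E_2(Q+1)\geq0,
\end{equation}
and that
\begin{equation}\label{third}
R\leq L+1+2\sqrt L\qquad\mbox{if }P\geq Q.
\end{equation}
Let us see why this suffices. By symmetry assume $P\geq Q$, and set $\kappa=(N+P)/(N+Q)$. From $N_1-N_2=(\theta-\tau)(P-Q)$ and $N_2\geq N+\theta Q$ we get $1\leq N_1/N_2\leq\kappa$. If $L\geq R$, then $R/\kappa+L\kappa\geq N$. If $L<R$, then \eqref{third} gives $R/\kappa+L\kappa\geq2\sqrt{LR}\geq N-1$. In both cases
$$(N+Q)(T_1^*+\kappa T_2^*)=\Delta\left(\frac R\kappa+L\kappa\right)-E_1(P+1)-E_2(Q+1)\geq F\geq0.$$
Together with \eqref{first}, this shows that $T_1^*+cT_2^*\geq0$ for every $c\in[1,\kappa]$. Taking $c=N_1/N_2$, we obtain the thesis.

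\emph{Proof of \eqref{second}.} The statement is symmetric and $k\leq3$, so we may assume $a=1$. Then $Q'=h_1$, $L=1+P'$ and $R\geq1+Q'$. Set
$$D=LR-NP'Q',\qquad J=NP'-L-P.$$
Expanding, with $L=1+P'$, we obtain the identities
\begin{equation}\label{ident}
F=J(NQ'-R-Q)+(N-1)D,\qquad P'F=J(R-QP')+(P+1)D,
\end{equation}
\begin{equation}\label{identJ}
Q'J=L(R-Q')-PQ'-D.
\end{equation}
If $D\geq0$ and $J\geq0$, then $F\geq0$ by \eqref{basic} and the second identity in \eqref{ident}. If $D\geq0$ and $J<0$, we use the first one. Here $NQ'-R-Q\leq(N-1)Q'$, and \eqref{identJ} gives $Q'J\geq L(R-Q'-1)-D\geq-D$. Hence $F\geq(N-1)(Q'J+D)\geq0$.

It remains to consider $D<0$. For $k=2$ we have $D=(1-P'Q')(1+P'+Q')\geq0$, so $k=3$. Then $R=R_0+h_2$, where $R_0=2+h_{-1}+2h_1$. By \eqref{identJ} and \eqref{basic},
$$Q'J\geq2L+LQ'-PQ'\geq Q'(P+1).$$
So, by \eqref{ident}, it is enough to show that $R-QP'+D\geq0$. By \eqref{lc},
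$$R-QP'=\sum_{c=1}^2\sum_{d=1}^3(h_{d-c}-h_{-c}h_d)\geq1-h_{-2}h_2,\qquad L-P'h_1\geq h_{-2}.$$
Since $D=h_2(L-P'h_1)+LR_0-(L+R_0)P'h_1$, we obtain
$$R-QP'+D\geq1+LR_0-(L+R_0)P'h_1.$$
Fix $b=h_{-1}$. The right-hand side is concave in $h_1\in[0,1/b]$ and positive at $h_1=0$. At $h_1=1/b$ it is concave in $h_{-2}\in[0,b^2]$, and its values at the two endpoints are $b^2+b+2$ and $0$. So it is nonnegative, and \eqref{second} follows.

\emph{Proof of \eqref{third}.} Here $a$ is arbitrary. Let $k=2$, so that $R=1+h_1$. If $h_1>1$, then $h_1\leq Q\leq P<2$. Thus $R<3$ in any case, while $L\geq1$.

Let $k=3$ and set $s=h_{-1}+h_{-2}$. Then $L\geq X_1=1+s$, and
$$R-L-1\leq X_2+X_3-X_1-1=2h_1+h_2-h_{-2}=:r.$$
Since $\min(3,s+\frac74)\leq2\sqrt{1+s}$, it is enough to prove that $r\leq\min(3,s+\frac74)$. Note that, if $h_{-3}\leq h_{-2}$, then $h_1+h_2\leq Q\leq P\leq s+h_{-2}$, and so $r\leq h_1+s$.

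If $h_1\leq1$, then $r\leq3$, which suffices for $s\geq\frac54$. For $s<\frac54$ we have $h_{-2}\leq h_{-1}$, since otherwise log-concavity would give $h_{-2}>h_{-1}>1$. Hence $h_{-3}\leq h_{-2}$ and $r\leq1+s$.

If $h_1>1$, then $h_{-3}\leq h_{-2}\leq h_{-1}\leq1/h_1$. So $h_1\leq P\leq3/h_1$, that is, $h_1\leq\sqrt3<\frac74$. Therefore $r\leq s+\frac74$ and $r\leq h_1+2/h_1\leq3$.
\endproof

\section{A Sperner kind of theorem}
For each $i\in\{1,\dots,\ell\}$, let $M_i$ be a weighted chain with $k_i$ elements of weight $1$ and, if $\theta_i>0$, one more element of weight $\theta_i$ in an arbitrary position. We say that $M_i$ is \emph{interior} if it has a light element that is neither the first nor the last. In this case $i$ is exceptional. Otherwise, the sequence of the weights of $M_i$ is $f_i^0$ or $f_i^1$.

\begin{prop}\label{tamedec}
Let $I$ be a tame set such that $M_i$ is interior for all $i\in I$. Then $\prod_{i\in I}M_i$ decomposes over $(1,I)$.
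\end{prop}
\proof
This is clear for $|I|\leq1$.

CASE 1: $I=\{i,j\}$. The product $M_i\times M_j$ has one double cell, and we use the notation of Section 4 with $K=1$. Because both chains are interior, the vector $X$ associated with $U_{k_i}$ has $X_a=X_{a+1}=1$. So the denominators in \eqref{slack} stay positive in the limit, and
$$\Sigma=\alpha(U_{k_i}+\tau z^{-1})-\alpha(U_{k_i})+\beta(U_{k_i}+\tau z^{k_i})-\beta(U_{k_i}).$$
If $X_0=0$, then $\alpha(U_{k_i})=0$. If $X_0=1$, then $\alpha$ only reads coefficients of nonnegative powers of $z$, so the term $\tau z^{-1}$ does not affect it. In both cases the first difference is nonnegative. The same argument, with $X_{k+1}$, applies to the second difference. Hence Proposition \ref{closure} applies.

CASE 2: $I$ satisfies (b) or (c) of Definition \ref{tame}. We use induction on $|I|$. Let $j\in I$ be such that $\theta_j$ is maximal. The product of the other chains decomposes over $(1,I\setminus\{j\})$. By linearity of expectation, it is enough to decompose $g\times M_j$ for each switching chain $g$ of that system. At a double cell in which $i$ switches we have $k_i=k_j$ and $\theta_i\leq\theta_j$. Moreover, $k_j\leq3$ or $\theta_j^2\leq\theta_i$. By Lemma \ref{ineq}, the expression \eqref{slack} is nonnegative for every $\varepsilon$. So the slack is nonnegative, and Proposition \ref{closure} applies again.
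\endproof

\begin{thm}\label{sperner}
Assume that the exceptional indices can be partitioned into two tame sets. Then every antichain of $M_1\times\dots\times M_\ell$ has weight at most
$$V=\max_{\sigma\in\{0,1\}^\ell}\ \max_{s\in\mathbb{Z}}\ (f_1^{\sigma_1}\cdots f_\ell^{\sigma_\ell})(s).$$
\end{thm}
\proof
Subsets of tame sets are tame, so the indices of the interior chains split into two tame sets $I$ and $I'$. By Proposition \ref{tamedec}, the corresponding products $\Pi$ and $\Pi'$ decompose over $(1,I)$ and $(1,I')$.

Each remaining chain has a log-concave sequence of weights $f$, and so it is a switching chain of $(f,\emptyset)$. A product with such a chain has no double cells. By Proposition \ref{closure}, we can therefore multiply $\Pi$ by the remaining chains, one at a time. The result $\Pi''$ decomposes over $(H,I)$, where $H$ is the product of their sequences of weights.

Now take independent decompositions of $\Pi''$ and $\Pi'$. The weight of an antichain of $\Pi''\times\Pi'$ is the expected weight of its trace on a random product $g\times g'$ of switching chains. This trace is an antichain. By Proposition \ref{two}, its weight is at most $V(H,I\cup I')\leq V$.
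\endproof

\begin{rem}\label{limit}
Tameness was used only to show that the slack is nonnegative, and this can fail when $k_i\neq k_j$. For instance, take $k_i=2$, $k_j=5$, $a=3$, and let $h$ be the indicator function of a long interval. Near the right end of that interval we find $X=(2,2,2,2,1,0,0)$. As $\theta,\tau\to1$, the expression \eqref{slack} tends to $\frac1{36}-\frac2{63}<0$. This is an obstruction to our construction and not a counterexample to \eqref{conj}.
\end{rem}

\section{An application: sums in $\mathbb{Z}$ and in $\mathbb{Z}_p$}
We now pass from antichains to sums, following the approach of \cite{E,LR}.

\begin{proof}[Proof of Theorem \ref{main}]
Fix $x$ and $i$. We have $\mathbb{P}[\sum_jY_j=x]=\sum_y\mathbb{P}[Y_i=y]\,c(y)$, where the function $c(y)=\mathbb{P}[\sum_{j\neq i}Y_j=x-y]$ is summable. Among the laws bounded by $\lambda_i$, this expression is maximized by placing mass $\lambda_i$ on $k_i$ points where $c$ is largest, and mass $\theta_i\lambda_i$ on a next best point. Doing this for each $i$ in turn, we may assume that all the laws have this form.

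A torsion-free abelian group admits a translation-invariant total order. With this order, the support of $Y_i$, weighted by $\mathbb{P}[Y_i=y]/\lambda_i$, is a chain $M_i$ as in Section 5. The solutions of $y_1+\dots+y_\ell=x$ form an antichain of $M_1\times\dots\times M_\ell$. By Theorem \ref{sperner}, their probability is at most $\lambda_1\cdots\lambda_\ell V$, which is the right-hand side of \eqref{conj}.
\end{proof}

Since uniform summands are never exceptional, we also get the optimal bound for any finite target.

\begin{cor}
Under the hypotheses of Theorem \ref{main}, every set $S$ of $r$ elements satisfies
$$\mathbb{P}[Y_1+\dots+Y_\ell\in S]\leq\max_{\epsilon_i=\pm1}\ \max_{x\in\mathbb{Z}}\mathbb{P}[x\leq\epsilon_1Z_1+\dots+\epsilon_\ell Z_\ell<x+r].$$
\end{cor}
\proof
Add an independent variable $Y_{\ell+1}$, uniform on $-S$, with $\lambda_{\ell+1}=1/r$. Then apply Theorem \ref{main} to the event $Y_1+\dots+Y_{\ell+1}=0$ and multiply by $r$.
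\endproof

Finally, a standard rectification argument transfers the result to cyclic groups of large prime order.

\begin{cor}
Assume that the exceptional indices can be partitioned into two tame sets, and let $p>(2\ell)^{k_1+\dots+k_\ell}$ be a prime. Then \eqref{conj} holds, and is sharp, for independent variables $Y_i$ in $\mathbb{Z}_p$ such that $\max_x\mathbb{P}[Y_i=x]\leq\lambda_i$.
\end{cor}
\proof
As above, we may assume that $Y_i$ takes at most $k_i+1$ values and, after a translation, that one of them is $0$. Altogether there are at most $k_1+\dots+k_\ell$ nonzero values. By Dirichlet's pigeonhole argument, after multiplication by a suitable nonzero residue they all have integer representatives of absolute value less than $p/(2\ell)$. The sums of these representatives lie in $(-p/2,p/2)$, so two of them are congruent only if they are equal. Hence Theorem \ref{main} applies. Equality is attained by the reductions modulo $p$ of the optimal variables $\epsilon_iZ_i$.
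\endproof

\end{document}
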